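# Exit-Proof Collaboration in Heterogeneous Multi-agent Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who face the same linear bandit with different arm sets can learn faster by pooling their data. However, an efficient algorithm may ask some of them to explore for the others, and those agents may prefer to leave together. The known guarantee against this assumes that no agent's regret grows when her coalition grows. We show that asymptotically optimal algorithms violate this assumption, and we obtain stability without it. Our first protocol attains the optimal leading constant of the overall regret, and its payments sum to zero in every round. No coalition can save more than $o(\log T)$ by leaving, even if it leaves at a data-dependent time and keeps all the data seen so far. Our second protocol uses no payments, and no coalition can improve the leading constants of all its members by leaving. Hence the asymptotic collaboration game has a non-empty core, with or without transfers, and a point of the core can be attained without knowing the instance.

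## 1 Introduction

In a stochastic bandit problem, a learner must pull sub-optimal arms in order to rule them out. Over $T$ rounds this costs regret of order $\log T$, and the best leading constant is the value of an optimization problem (Graves and Lai, 1997; Lattimore and Szepesvári, 2017).

When several agents learn the same model, a sample paid for by one of them is useful to all. For example, consider hospitals that learn a common dose-response model while treating different populations. One hospital may be able to test cheaply what another needs to know. An algorithm that minimizes the overall regret then makes the first hospital work for the second. It is not enough that each hospital prefers the consortium to working alone, since a group of them can also form a smaller consortium.

Krishnamurthy, Agarwal, Subramanian and Nickel (2026) formulate this situation as a cooperative game and ask whether participation can be made collectively rational. For agents with different arm sets, they show that the core is non-empty *provided that* the algorithm never raises an agent's regret when others join. This leaves open whether stability is compatible with optimal learning. In Section 6, an optimal algorithm must multiply one agent's regret by an arbitrarily large factor when a second agent joins.

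Our starting point is the mechanism of Shao, Wang and Fang (2025). They let an agent explore only while her samples are needed, and they enclose each unknown gap between two bounds computed from the data. Explorers are compensated at the upper bound, and all agents are charged for the shared samples. For unstructured arms common to all agents, this makes each agent at least as well off as under UCB.

Applying this idea to coalitions raises two challenges. The first is that agents value a sample differently, so the charges must be personalized, and they must satisfy $2^M-1$ constraints at an unknown instance. The second is that data cannot be taken back. A coalition may stay while the data are useful and leave afterwards, a deviation that the core does not address.

Our contributions are as follows.

- We design Quota-ETC, an anytime algorithm that carries out a given division of the exploration. We bound what a coalition can achieve by leaving it at any stopping time.
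- We give a mechanism that is exactly budget balanced, asymptotically optimal in overall regret, and stable against every such exit (Theorem 5.2). Its plans come from $O(\sqrt{\log T})$ semidefinite programs of polynomial size.
- We prove that stability against exit is also attainable without payments (Theorem 5.4).
- We show that forbidding payments can raise the overall regret by an unbounded factor, and that the Nash bargaining solution of Baek and Farias (2021) can lie outside the core.

All guarantees concern the coefficient of $\log T$, for Gaussian rewards and finitely many contexts.

## 2 Related Works

**Incentives in multi-agent bandits.** The closest work is Krishnamurthy et al. (2026). Their game has a finite horizon and arbitrary sequences of arm sets, and every coalition runs one given algorithm. Our model is narrower, but we construct the algorithm, assume no monotonicity, and let a coalition use any consistent policy. Shao et al. (2025) treat individual rationality under limited sharing, and their controller breaks even when there are sufficiently many agents. We assume that participants share all their observations. Jung, Kannan and Lutz (2020) study free riding. Barnea, Schlisselberg and Mansour (2026) sustain collaboration among strategic Bayesian agents by controlling the flow of information.

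**Fair and optimal exploration.** Baek and Farias (2021) attain the Nash bargaining solution in grouped bandits, and Blanchard and Goyal (2025) minimize the largest regret of a group. Neither criterion considers intermediate coalitions. Our information constraints are those of Lattimore and Szepesvári (2017) and Hao, Lattimore and Szepesvári (2020). The pattern of estimating, testing and falling back on a safe algorithm comes from this literature; see also Dong and Ma (2023).

**Cores and public goods.** Obtaining core allocations from dual solutions is due to Owen (1975). Personalized prices for public goods are Lindahl prices, which Foley (1970) related to the core and Elliott and Golub (2019) studied without transfers. Adjusting welfare weights until transfers vanish is the method of Negishi (1960). Stability against later exit is in the spirit of Gale (1978). Song, Kulkarni, Shahkar and Chaudhury (2025) prove core existence for data exchange with given utilities. In our setting the game is unknown, and the deviations are learning policies.

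## 3 Problem Formulation

There are $M$ agents and finitely many contexts, each owned by one agent. Each context has its own finite set of arms, and some context has at least two. Let $A$ be the disjoint union of these sets, $N=|A|$, and $m(a)$ the owner of arm $a$. Arm $a$ has a known feature $x_a\in\mathbb R^d$. Features are distinct within a context but may repeat across contexts. Without loss of generality they span $\mathbb R^d$. We write $\|v\|=\max_a|\langle x_a,v\rangle|$, and $|\cdot|$ for the Euclidean norm.

In each round a random set of contexts is active. These sets are i.i.d., and context $j$ is active with probability $p_j>0$. The owner of each active context pulls one of its arms $a$ and receives $\langle x_a,\theta\rangle$ plus independent $\mathcal N(0,1)$ noise, where $\theta$ is unknown. This covers agents who play in parallel with fixed arm sets, as well as both grouped models of Baek and Farias (2021).

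Let $\Delta_a$ be the gap of arm $a$ within its context. Let $\Theta$ be the open set of parameters for which every context has a unique best arm. For $\theta\in\Theta$, let $B$ be the set of sub-optimal arms and $B_m$ those owned by $m$. Define
$$H=\{v:\langle x_a,v\rangle=0\text{ for all }a\notin B\},$$
the directions that the best arms do not reveal. We display the dependence on $\theta$ only when needed. Asymptotic notation may hide dependence on the instance.

### 3.1 The Overall Regret

Let $N_a(T)$ count the pulls of $a$ in $T$ rounds. The regret of agent $m$ is $R_m(T)=\sum_{a:m(a)=m}\Delta_a\mathbb E N_a(T)$, and the overall regret is $\sum_mR_m(T)$. A policy is *consistent* if its overall regret is $O(T^\varepsilon)$ for every $\theta\in\mathbb R^d$ and $\varepsilon>0$.

An *allocation* is a vector $\alpha\in\mathbb R_+^A$ that vanishes outside $B$. It stands for $\alpha_a\log T$ pulls of arm $a$, and it costs agent $m$
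$$u_m(\alpha)=\sum_{a\in B_m}\alpha_a\Delta_a .$$
Let $F_m$ be the set of allocations that give agent $m$ enough information:
$$\sum_{a\in B}\alpha_a\langle x_a,v\rangle^2\ \ge\ \frac{2\langle x_b,v\rangle^2}{\Delta_b^2}\qquad\text{for all }b\in B_m,\ v\in H. \tag{1}$$
Let $F=\bigcap_mF_m$. These sets are closed and convex, and they are preserved when coordinates in $B$ increase. Agent $m$ can satisfy (1) herself by taking $\alpha_b=2/\Delta_b^2$ on $B_m$ and zero elsewhere. We call this her *solo allocation*. Its cost is $h_m=\sum_{b\in B_m}2/\Delta_b$.

Two parameters $\theta,\vartheta\in\Theta$ are *$\rho$-close* if they have the same best arms and their gaps differ by factors of at most $\rho$. In that case the definitions give
$$\rho^2F_m(\theta)\subseteq F_m(\vartheta),\qquad u_m(\alpha;\vartheta)\le\rho\,u_m(\alpha;\theta). \tag{2}$$

### 3.2 The Coalitional Rationality

A *protocol* chooses arms and payments from the public history. If agent $m$ receives $\mathrm{Com}_m(T)$ and pays $\mathrm{Cost}_m(T)$ in $T$ rounds, her net regret is
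$$L_m(T)=R_m(T)-\mathbb E\,\mathrm{Com}_m(T)+\mathbb E\,\mathrm{Cost}_m(T).$$

An *exit strategy* of a non-empty coalition $S\subseteq[M]$ consists of a stopping time $\tau\in\{0,1,\dots,\infty\}$ and a continuation policy. Everyone follows the protocol through round $\tau$. Afterwards, the members of $S$ make and receive no payments. They choose arms using the whole history through round $\tau$ and their own later observations.

The strategy may be randomized and may depend on $T$. It is *consistent* if the total regret of $S$ is $O(T^\varepsilon)$ for every parameter and every $\varepsilon>0$. This rules out guessing the best arms, but still allows a strategy tuned to the true instance. Let $R'_m$ and $L'_m$ denote the regret and net regret under the strategy.

A protocol is **exit-proof with transfers** if, for every $\theta\in\Theta$, every $S$ and every consistent exit strategy,
$$\liminf_{T\to\infty}\ \sum_{m\in S}\frac{L'_m(T)-L_m(T)}{\log T}\ge0. \tag{3}$$
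A protocol with no payments is **exit-proof without transfers** if, in the same generality,
$$\liminf_{T\to\infty}\ \max_{m\in S}\frac{R'_m(T)-R_m(T)}{\log T}\ge0. \tag{4}$$
For $\tau=0$, these are the core conditions with and without transferable utility. If also $|S|=1$, they express individual rationality against every consistent single-agent algorithm.

## 4 Implementing an Allocation

### 4.1 Quota-ETC Algorithm

To *serve a quota* $q\in\mathbb N^A$, each active context pulls an arm whose quota is unfilled. A context with no such arm pulls a default arm, and that reward is not used. The stage ends when all quotas are filled. As in Balanced-ETC (Shao et al., 2025), the default prevents frequent agents from over-exploring while they wait for rare ones.

The algorithm calls a *planner*. Given the epoch $k$ and a confidence ball $C_k\subseteq\Theta$, the planner returns an allocation $\alpha^k$ that lies in $F(\vartheta)$ for some $\vartheta\in C_k$. Put $\eta_k=k^{-1/4}$ and $w_k=2k+6\sqrt k$.

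**Algorithm 1 (Quota-ETC).** For epochs $k=1,2,\dots$:

1. **Survey.** Serve the quota $(1,\dots,1)$ with arbitrary defaults. Compute the least-squares estimate from the $k$ survey samples of each arm. Round it to a lattice point $\hat\theta_k$ within $\|\cdot\|$-distance $\eta_k/2$. Set $C_k=\{\vartheta:\|\vartheta-\hat\theta_k\|\le\eta_k\}$.
2. **Plan.** If $C_k\not\subseteq\Theta$, go to Step 6. Otherwise all points of $C_k$ have the same set $\hat B$ of sub-optimal arms. Let $\Delta_a^-$ and $\Delta_a^+$ be the minimum and maximum of $\Delta_a$ on $C_k$, and let $\rho_k=\max_{a\in\hat B}\Delta_a^+/\Delta_a^-$. Call the planner. If some $\rho_k^2\alpha_a^k$ or $\Delta_a^+$ exceeds $k$, go to Step 6.
3. **Explore.** Serve the quota $q_a^k=\lceil w_k\rho_k^2\alpha_a^k\rceil$ for $a\in\hat B$ and $q_a^k=k^4$ for $a\notin\hat B$. The defaults are the arms outside $\hat B$.
4. **Test.** Let $n_a$ and $\tilde\mu_a$ be the number and mean of the quota samples of $a$ in all explore stages so far. Check that
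$$\Big(\sum_an_a(\tilde\mu_a-\langle x_a,\lambda\rangle)^2\Big)^{1/2}\ge\sqrt N+\sqrt2(k+1)$$
for every $\lambda\in\mathbb R^d$ under which some arm outside $\hat B$ is sub-optimal. If not, go to Step 6.
5. **Commit.** Pull the arms outside $\hat B$ for $\lceil e^{k^2}\rceil$ rounds, and end the epoch.
6. **Fall back.** Run a fresh copy of UCB in each context for $\lceil e^{k^2}\rceil$ rounds, and end the epoch.

The rounding leaves only countably many inputs to the planner, so no measurability question arises.

### 4.2 Regret Analysis

We say that the planner *converges to $\alpha$ at $\theta\in\Theta$* if $\alpha^k\to\alpha$ along every sequence of balls $C_k$ that contain $\theta$. Equivalently, the convergence is uniform over such balls. For these balls and large $k$ we have $C_k\subseteq\Theta$ and $\hat B=B$. Moreover, $\rho_k\to1$ and $\Delta_a^\pm\to\Delta_a$ uniformly.

**Theorem 4.1.** *Quota-ETC is consistent for every planner. If the planner converges to $\alpha$ at $\theta$, then $R_m(T)/\log T\to u_m(\alpha)$ for every $m$.*

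To handle exits, we need to control the process at random times as well. Let $\kappa(s)$ be the number of epochs begun by round $s$. Consider a non-decreasing process $V(s)$ with $V(0)=0$, and let $V_k$ be its increase during epoch $k$. We say that $V$ *has rate $\nu$* if $\mathbb E|V_k-2k\nu|=o(k)$. The following lemmas are proved in Appendices A and B.

**Lemma 4.2.** *For every $\theta\in\mathbb R^d$, the expected regret in epoch $k$ is $O(k^4)$. If the planner converges to $\alpha$ at $\theta\in\Theta$, then $N_a$ has rate $\alpha_a$ for every $a\in B$.*

**Lemma 4.3.** *We have $\kappa(T)\le1+\sqrt{\log T}$ and $\mathbb E[\kappa(T)^2]/\log T\to1$. If $V$ has rate $\nu$, then*
$$\mathbb E\max_{s\le T}|V(s)-\nu\kappa(s)^2|=o(\log T).$$

*Proof of Theorem 4.1.* Summing $O(k^4)$ over $k\le1+\sqrt{\log T}$ gives regret $O(\log^{5/2}T)$ at every parameter. For the second claim, apply Lemma 4.3 to each $N_a$ with $a\in B$. ∎

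### 4.3 What Can a Leaving Coalition Achieve?

A coalition that leaves has seen a fraction $\gamma$ of the common allocation. It must collect the missing information itself.

**Lemma 4.4.** *Let the planner converge to $\alpha$ at $\theta$. Take a consistent exit strategy of $S$, and a sequence of horizons along which the regret of $S$ is $O(\log T)$. Then there are a subsequence, a number $\gamma\in[0,1]$ and an allocation $\alpha'$ supported on the arms of $S$ such that $\mathbb E[\kappa(\tau\wedge T)^2]/\log T\to\gamma$ and, for all $m\in S$,*
$$\frac{R'_m(T)}{\log T}\to\gamma u_m(\alpha)+u_m(\alpha'),\qquad \gamma\alpha+\alpha'\in F_m .$$

The proof is a change of measure and is given in Appendix C.

## 5 Incentive Mechanisms in Quota-ETC

### 5.1 Pricing the Information

Fix $\theta\in\Theta$ and weights $\omega\in(0,1]^M$. The weight $\omega_m$ is the value of a unit of agent $m$'s regret. Let $D_\omega$ be the set of $y\in\mathbb R_+^M$ for which there are positive semidefinite matrices $(Y_b)_{b\in B}$, with ranges in $H$, such that
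$$\sum_{b\in B}x_a^\top Y_bx_a\le\omega_{m(a)}\Delta_a\quad(a\in B),\qquad y_m\le\sum_{b\in B_m}\frac{2x_b^\top Y_bx_b}{\Delta_b^2}\quad(m\in[M]). \tag{5}$$
We call $\pi_{m,a}=\sum_{b\in B_m}x_a^\top Y_bx_a$ the *price* of a sample of $a$ for agent $m$. By (5), the prices of a sample add up to at most its weighted cost. Define
$$\Gamma_\omega=\Big\{(\alpha,y)\in F\times D_\omega:\ \sum_m\omega_mu_m(\alpha)\le\sum_my_m\Big\}.$$

**Lemma 5.1.** *The set $D_\omega$ is compact and convex. The set $\Gamma_\omega$ is non-empty, compact and convex, and it has a closed graph in $\omega$. Every $(\alpha,y)\in\Gamma_\omega$ satisfies the following.*

*(i) $\sum_m\omega_mu_m(\alpha)=\sum_my_m$, and $y_m\le\omega_mh_m$ for every $m$.*

*(ii) Let $\gamma,\varepsilon\ge0$, and let $\alpha'$ be an allocation supported on the arms of $S$. If $(1+\varepsilon)(\gamma\alpha+\alpha')\in F_m$ for all $m\in S$, then*
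$$\sum_{m\in S}\omega_mu_m(\alpha')\ \ge\ \Big(\frac1{1+\varepsilon}-\gamma\Big)\sum_{m\in S}y_m .$$

The proof is in Appendix D. It shows that $\alpha$ is a cheapest way for *each* agent to satisfy (1) at her own prices, and that $y_m$ is what this costs her. A coalition that leaves pays the full cost of its further samples, which is at least the sum of its members' prices.

### 5.2 The Mechanism with Payments

Take $\omega=\mathbf 1$. The planner returns the unique minimizer $(\alpha^k,y^k)$ of $|\alpha|^2+|y|^2$ subject to
$$\alpha\in F(\hat\theta_k),\qquad y\in D_{\mathbf 1}(\hat\theta_k),\qquad\sum_mu_m(\alpha;\hat\theta_k)\le\rho_k^6\sum_my_m . \tag{6}$$
This is a semidefinite program, and it is feasible by Lemma 5.1. The slack $\rho_k^6$ makes the output converge even when the optimal allocation or the prices are not unique.

Each quota pull of an arm $a\in\hat B$ in Step 3 is settled immediately:
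$$\text{its owner receives }\Delta_a^+,\qquad\text{each agent }m\text{ pays }\Delta_a^+\,\frac{y^k_m}{\sum_ly^k_l}. \tag{7}$$
If $y^k=0$, then $\alpha^k=0$ by (6), and there are no such pulls. Whenever $\theta\in C_k$, the compensation covers the explorer's loss.

**Theorem 5.2.** *Quota-ETC with (6) and (7) is consistent and exit-proof with transfers, and its payments sum to zero in every round. For every $\theta\in\Theta$, let $(\alpha,y)$ be the point of least norm in $\Gamma_{\mathbf 1}(\theta)$. Then*
$$\frac{L_m(T)}{\log T}\to y_m,\qquad\frac{\sum_mR_m(T)}{\log T}\to\sum_my_m,$$
*and no consistent policy has a smaller leading constant of overall regret.*

*Proof.* Consistency follows from Theorem 4.1, and budget balance from (7).

*The planner converges.* If $\theta$ and $\vartheta$ are $\rho$-close, dividing the matrices in (5) by $\rho$ gives
$$\rho^{-3}D_{\mathbf 1}(\theta)\subseteq D_{\mathbf 1}(\vartheta). \tag{8}$$
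Suppose $\theta\in C_k\subseteq\Theta$, so that $\theta$ and $\hat\theta_k$ are $\rho_k$-close. By (2) and (8), the pair $(\rho_k^2\alpha,\rho_k^{-3}y)$ satisfies (6). Hence $|(\alpha^k,y^k)|\le\rho_k^2|(\alpha,y)|$.

In the other direction, $\rho_k^2\alpha^k\in F(\theta)$ and $\rho_k^{-3}y^k\in D_{\mathbf 1}(\theta)$. Together with the last constraint in (6), this puts every limit point of $(\alpha^k,y^k)$ in $\Gamma_{\mathbf 1}(\theta)$. Such a point has norm at most $|(\alpha,y)|$, and the point of least norm is unique. Therefore $(\alpha^k,y^k)\to(\alpha,y)$.

*The payments have rates.* If $\theta\in C_k$, agent $m$ receives $2k\,u_m(\alpha)+o(k)$ in epoch $k$. By Lemma 5.1(i), the total compensation is $2k\sum_ly_l+o(k)$. So agent $m$ pays $2k\,y_m+o(k)$. This also holds when $y=0$, since the total is then $o(k)$.

The payments of an epoch are always $O(k^3)$, and $\Pr(\theta\notin C_k)\le2Ne^{-\sqrt k/8}$ by Appendix A. Thus $\mathrm{Com}_m$ has rate $u_m(\alpha)$ and $\mathrm{Cost}_m$ has rate $y_m$. Theorem 4.1 and Lemma 4.3 now give the two limits.

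*No coalition gains.* Suppose (3) fails, and take horizons along which the sum in (3) stays below a negative constant. The expected payments are $O(\log T)$, so the regret of $S$ is $O(\log T)$ along these horizons. Take $\gamma$ and $\alpha'$ from Lemma 4.4. Applying Lemma 4.3 to the payments at time $\tau\wedge T$ gives
$$\frac{L'_m(T)}{\log T}\to\big(\gamma u_m(\alpha)+u_m(\alpha')\big)-\gamma u_m(\alpha)+\gamma y_m=\gamma y_m+u_m(\alpha').$$
By Lemma 5.1(ii) with $\varepsilon=0$, these limits sum over $S$ to at least $\sum_{m\in S}y_m$. This is a contradiction.

Finally, any consistent policy is an exit strategy with $S=[M]$ and $\tau=0$. So (3) implies optimality. ∎

In particular, let $c(S)$ be the infimum of $\liminf_T\sum_{m\in S}R'_m(T)/\log T$ over the consistent policies that $S$ can run alone. Then $\sum_{m\in S}y_m\le c(S)$ for all $S$, with equality for $S=[M]$. That is, $y$ lies in the core of the cost game $c$.

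### 5.3 The Mechanism without Payments

We say that $(S,\gamma,\alpha')$ *blocks* an allocation $\alpha$ if $\gamma\in[0,1)$, the allocation $\alpha'$ is supported on the arms of $S$, and
$$\gamma\alpha+\alpha'\in F_m\quad\text{and}\quad u_m(\alpha')<(1-\gamma)u_m(\alpha)\qquad\text{for all }m\in S.$$
Let $E(\theta)$ be the set of allocations in $F(\theta)$ that are not blocked.

**Lemma 5.3.** *The set $E(\theta)$ is non-empty for every $\theta\in\Theta$. If $\theta_n\to\theta\in\Theta$, $\alpha_n\in E(\theta_n)$ and $\alpha_n\to\alpha$, then $\alpha\in E(\theta)$.*

The proof is in Appendix E. It chooses the weights $\omega$ so that each agent's exploration is worth at most the information she consumes, up to a vanishing error.

The lemma gives neither uniqueness nor convexity. A planner that picked an arbitrary point of $E(\hat\theta_k)$ could oscillate, and an average of its outputs might be blocked. We use a variant of the selection argument of Kuratowski and Ryll-Nardzewski (1965). Fix a continuous surjection $\varphi:[0,\infty)\to\mathbb R_+^A$, obtained by joining Peano curves. The planner returns
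$$\alpha^k=\varphi(s_k),\qquad s_k=\min\Big\{s:\ \varphi(s)\in\bigcup_{\vartheta\in C_k}E(\vartheta)\Big\}. \tag{9}$$
The union is non-empty and closed, by Lemma 5.3 and the compactness of $C_k$. So the minimum exists.

**Theorem 5.4.** *Quota-ETC with (9) and no payments is consistent and exit-proof without transfers. For every $\theta\in\Theta$ there is $\alpha\in E(\theta)$ such that $R_m(T)/\log T\to u_m(\alpha)$ for all $m$.*

*Proof.* Let $s^*=\min\{s:\varphi(s)\in E(\theta)\}$ and $\alpha=\varphi(s^*)$. Consider balls $C_k\subseteq\Theta$ that contain $\theta$. Then $s_k\le s^*$. The balls shrink to $\theta$, so by Lemma 5.3 every limit point $s$ of $(s_k)$ has $\varphi(s)\in E(\theta)$, and hence $s\ge s^*$. Thus the planner converges to $\alpha$, and Theorem 4.1 gives consistency and the limits.

Suppose (4) fails. Along a sequence of horizons, every member of $S$ then saves at least a fixed positive multiple of $\log T$. Lemma 4.4 gives $\gamma$ and $\alpha'$ with $\gamma\alpha+\alpha'\in F_m$ and $\gamma u_m(\alpha)+u_m(\alpha')<u_m(\alpha)$ for all $m\in S$. This forces $\gamma<1$, so $\alpha$ is blocked, a contradiction. ∎

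## 6 Examples

In both examples each agent owns one context, and regrets are in units of $\log T$. By Lemma 4.4 with $S=[M]$ and $\tau=0$, every limiting regret vector of a consistent policy equals $u(\alpha)$ for some $\alpha\in F$.

**Optimal learning is not monotone.** Let $\theta=(1,0)$ and $0<\varepsilon<1$. Agent 1 has the arms $(1,0)$ and $(1-\varepsilon^3,\varepsilon^2)$. Agent 2 has the arms $(1,0)$ and $(0,1)$. The constraints (1) reduce to
$$\varepsilon u_1+u_2\ge2\varepsilon^{-2}.$$
Every optimal policy therefore has $u=(0,2\varepsilon^{-2})$, whereas agent 2 alone has optimal regret $2$. The monotonicity assumption of Krishnamurthy et al. (2026) thus fails by a factor $\varepsilon^{-2}$.

Without payments, individual rationality requires $u_2\le2$. The overall regret is then at least $(1-\varepsilon^2)/\varepsilon$ times the optimum. So the payments in Theorem 5.2 are necessary, and Theorem 5.4 cannot include optimality of the overall regret.

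**Nash bargaining can be blocked.** Take four orthonormal features $e_1,\dots,e_4$ with means $1,\ 10/11,\ 0,\ 1/2$. The three agents have the arm sets $\{e_1,e_2\}$, $\{e_1,e_2,e_3\}$ and $\{e_3,e_4\}$. Their optimal regrets alone are $(22,24,4)$.

Together they need $242$ pulls of $e_2$ and $8$ pulls of $e_3$. If agent 2 makes $f\le8$ of the pulls of $e_3$, the product of the three gains is at most $(12-f/2)^2(f/2)$. This is largest at $f=8$, so the Nash solution has regrets $(14,16,0)$.

Agents 1 and 2 need only $2$ pulls of $e_3$. If they split the pulls of $e_2$ as $132$ and $110$, their regrets are $(12,12)$. They attain this by Theorem 4.1, using a planner that returns this allocation whenever $C_k$ contains the instance.

## 7 Conclusion

We have shown that optimal learning and coalitional stability are compatible in heterogeneous linear bandits, even when a coalition may leave at any time with the data. Stability remains attainable without payments, although optimality of the overall regret does not.

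Three limitations remain. Our guarantees are asymptotic, and the lower-order terms may be large. The planner (9) proves existence, and we do not give an efficient implementation of it. Finally, agents who stay are assumed to follow the protocol and report their rewards truthfully.

## Appendix A: Proof of Lemma 4.2

We may generate the survey samples, the quota samples of Step 3, and all other rewards from independent i.i.d. sequences. The counts $n_a$ depend only on the survey samples. Conditionally on those samples,
$$\xi_k=\Big(\sum_an_a(\tilde\mu_a-\langle x_a,\theta\rangle)^2\Big)^{1/2}$$
is the norm of a standard Gaussian vector of dimension at most $N$. Gaussian concentration gives
$$\Pr(\xi_k\ge\sqrt N+s)\le e^{-s^2/2}\qquad(s\ge0). \tag{10}$$

**Bounds for every parameter.** Serving a quota $q$ takes at most $\sum_aq_a/\min_jp_j$ rounds in expectation. So a survey lasts $O(1)$ expected rounds. Conditionally on the past, an explore stage lasts $O(k^4)$ expected rounds.

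If Step 5 pulls a sub-optimal arm, then $\theta$ was among the tested parameters $\lambda$. By (10) this has probability at most $e^{-(k+1)^2}$. So Step 5 makes $O(1)$ sub-optimal pulls in expectation.

For 1-subgaussian rewards, UCB tuned to horizon $n$ has regret at most $\sum_{a:\Delta_a>0}(3\Delta_a+16\log n/\Delta_a)$ (Lattimore and Szepesvári, 2020, Theorem 7.1). So Step 6, conditionally on being reached, makes $O(k^2)$ sub-optimal pulls in expectation. This proves the first claim.

**The good event.** Now let the planner converge to $\alpha$ at $\theta\in\Theta$. In epoch $i$, the least-squares estimate of $\langle x_a,\theta\rangle$ is unbiased and Gaussian, with variance at most $1/i$. Hence $\Pr(\theta\notin C_i)\le2Ne^{-\sqrt i/8}$. Define
$$I=\{i:\sqrt k\le i\le k\},\qquad G_k=\{\theta\in C_i\text{ for all }i\in I\}.$$
Then $\Pr(G_k^c)=O(k^{-10})$.

Take $k$ large and assume $G_k$. Every epoch $i\in I$ reaches Step 3 with $\hat B=B$, and $\rho_i^2\alpha^i\in F(\theta)$ by (2). Put $W=\sum_{i\in I}w_i$ and $n'=\sum_{i\in I}w_i\rho_i^2\alpha^i$. Then $n'\le n$, $n'=O(k^2)$, and $n'/W\in F(\theta)$ by convexity. Since $W\ge k^2+4k^{3/2}-O(k)$,
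$$\sqrt{2W}\ge\sqrt2\,k+2\sqrt{2k}-O(1). \tag{11}$$

**The test passes.** Write $\|v\|_n^2=\sum_an_a\langle x_a,v\rangle^2$, and let $\lambda=\theta+v$ be a tested parameter. We claim that
$$\|v\|_n\ge\sqrt2\,k+2\sqrt k .$$
We may assume $\|v\|_n\le2k$. Each best arm has $n_a\ge k^4$, so $|\langle x_a,v\rangle|\le2/k$ for $a\notin B$. Split $v=v'+v''$ with $v'\in H$ and $v''\in H^\perp$. The function $\max_{a\notin B}|\langle x_a,\cdot\rangle|$ is a norm on $H^\perp$, so $\|v''\|=O(1/k)$.

Under $\lambda$, some $b\in B$ beats the true best arm of its context. Hence $\langle x_b,v'\rangle\ge\Delta_b-O(1/k)$. Applying (1) to $n'/W$, $b$ and $v'$ gives
$$\|v\|_n\ge\|v'\|_{n'}-\|v''\|_{n'}\ge\sqrt{2W}\,\big(1-O(1/k)\big)-O(1).$$
The constants do not depend on $\lambda$, so (11) proves the claim for large $k$.

The test statistic is at least $\|v\|_n-\xi_k$. So for large $k$ the test passes on $G_k\cap\{\xi_k\le\sqrt k\}$. By (10), Step 6 is reached with probability $O(k^{-10})$.

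**Counting the pulls.** Fix $a\in B$. Steps 1, 5 and 6 of epoch $k$ contribute $O(1)$ expected pulls of $a$. On $G_k^c$, Step 3 contributes $O(k^4)\Pr(G_k^c)=O(1)$ in expectation, because $G_k$ is determined before Step 3 starts. On $G_k$ the defaults are best arms, so Step 3 pulls $a$ exactly $\lceil w_k\rho_k^2\alpha_a^k\rceil=2k\alpha_a+o(k)$ times. Hence $N_a$ has rate $\alpha_a$. ∎

## Appendix B: Proof of Lemma 4.3

Epoch $k\ge2$ begins after at least $e^{(k-1)^2}$ rounds. So $\kappa(T)\le K:=1+\sqrt{\log T}$.

The first $k$ epochs have expected total length $O(e^{k^2})$. For $k=\lfloor\sqrt{\log T}\rfloor-1$ this is $o(T)$, so Markov's inequality gives $\Pr(\kappa(T)\ge k)\to1$. This proves $\mathbb E[\kappa(T)^2]/\log T\to1$.

For $s\le T$, the value $V(s)$ lies between $\sum_{k<\kappa(s)}V_k$ and $\sum_{k\le\kappa(s)}V_k$. Since $\sum_{k<\kappa}2k=\kappa^2-\kappa$ and $\sum_{k\le\kappa}2k=\kappa^2+\kappa$,
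$$|V(s)-\nu\kappa(s)^2|\le\nu K+\sum_{k\le K}|V_k-2k\nu| .$$
The right side does not depend on $s$, and its expectation is $o(K^2)$. ∎

## Appendix C: Proof of Lemma 4.4

Let $N'_a$ count the pulls of $a$ by members of $S$ after round $\tau$ and up to round $T$. For $a\in B$ we have $\mathbb EN'_a=O(\log T)$. Pass to a subsequence along which
$$\frac{\mathbb EN'_a}{\log T}\to\alpha'_a\quad(a\in B),\qquad\frac{\mathbb E[\kappa(\tau\wedge T)^2]}{\log T}\to\gamma\in[0,1].$$

Through round $\tau$, the run agrees with the run in which nobody leaves. The coalition observes $O_a=N_a(\tau\wedge T)+N'_a$ samples of arm $a$. By Lemmas 4.2 and 4.3,
$$\mathbb EO_a/\log T\to\gamma\alpha_a+\alpha'_a\qquad(a\in B).$$
For the coalition's own arms, $O_a$ is the total number of pulls. This gives the limit of $R'_m(T)/\log T$.

It remains to check (1). Fix $m\in S$, $b\in B_m$ and $v\in H$. We may assume $\langle x_b,v\rangle\ne0$. Let $j$ be the context of $b$ and $a^*$ its best arm. For $\varepsilon>0$ put
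$$\lambda=\theta+\frac{(1+\varepsilon)\Delta_b}{\langle x_b,v\rangle}\,v .$$
Under $\lambda$ the means of the arms outside $B$ are unchanged, and $b$ beats $a^*$ by $\varepsilon\Delta_b$.

Let $P$ and $Q$ be the laws, under $\theta$ and $\lambda$, of everything the coalition sees in $T$ rounds, including its own randomness. Let $X$ be the event that $a^*$ is pulled at most $p_jT/4$ times. On $X$, either context $j$ is active fewer than $p_jT/2$ times, or it makes at least $p_jT/4$ pulls that are sub-optimal under $\theta$. The first case has probability $e^{-\Omega(T)}$. Consistency and Markov's inequality therefore give $P(X)\le T^{-1+o(1)}$. Likewise $Q(X^c)\le T^{-1+o(1)}$, since $a^*$ is sub-optimal under $\lambda$.

The Bretagnolle–Huber inequality states that $P(X)+Q(X^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$. Hence $\mathrm{KL}(P,Q)\ge(1-o(1))\log T$.

Because $\tau$ is a stopping time, the arms that the coalition observes in a round are determined by its past view and the active contexts. The chain rule for relative entropy gives
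$$\mathrm{KL}(P,Q)=\frac{(1+\varepsilon)^2\Delta_b^2}{2\langle x_b,v\rangle^2}\sum_{a\in B}\mathbb E[O_a]\,\langle x_a,v\rangle^2 .$$
Divide by $\log T$, pass to the limit, and let $\varepsilon\to0$. This gives (1) for $\gamma\alpha+\alpha'$. ∎

## Appendix D: Proof of Lemma 5.1

If $H=\{0\}$, then $D_\omega=\{0\}$ and $\Gamma_\omega=\{(0,0)\}$, and all claims hold. Otherwise, let $z_a$ be the orthogonal projection of $x_a$ on $H$. The features span $\mathbb R^d$, so $\sum_{a\in B}z_az_a^\top$ is positive definite on $H$.

Summing the first constraints of (5) over $a$ therefore bounds the matrices $Y_b$, uniformly in $\omega$. This bounds $y$, and hence bounds $\alpha$ on $\Gamma_\omega$. All the constraints are closed in $(\omega,\alpha,y,Y)$ and convex in $(\alpha,y,Y)$. Compactness, convexity and the closed graph follow.

Minimizing $\sum_m\omega_mu_m(\alpha)$ over $F$ is the semidefinite program
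$$\min_{\alpha\ge0}\ \sum_{a\in B}\omega_{m(a)}\Delta_a\alpha_a\quad\text{subject to}\quad\sum_{a\in B}\alpha_az_az_a^\top\succeq\frac{2z_bz_b^\top}{\Delta_b^2}\ \text{ on }H\quad(b\in B).$$
Its minimum is attained, because all the costs are positive. It is strictly feasible for large $\alpha$. By Slater's theorem, the dual has the same value and attains it. The dual maximizes $\sum_b2x_b^\top Y_bx_b/\Delta_b^2$ subject to the first constraints of (5). So $\Gamma_\omega$ is non-empty.

Take $(\alpha,y)\in\Gamma_\omega$, with matrices $Y_b$ and prices $\pi$. Each $Y_b$ is a sum of matrices $vv^\top$ with $v\in H$. Summing (1) over these vectors and over $b\in B_m$ gives
$$\pi_m\cdot\beta\ge y_m\qquad\text{for all }\beta\in F_m. \tag{12}$$
Consequently,
$$\sum_my_m\le\sum_m\pi_m\cdot\alpha\le\sum_m\omega_mu_m(\alpha)\le\sum_my_m .$$
All these inequalities are equalities, so $\pi_m\cdot\alpha=y_m$ for each $m$. Applying (12) to the solo allocation, and using $\pi_{m,a}\le\omega_m\Delta_a$ on $B_m$, gives $y_m\le\omega_mh_m$. This proves (i).

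For (ii), inequality (12) gives $y_m\le(1+\varepsilon)(\gamma y_m+\pi_m\cdot\alpha')$ for $m\in S$. Since $\alpha'$ is supported on the arms of $S$, (5) gives $\sum_{m\in S}\pi_m\cdot\alpha'\le\sum_{m\in S}\omega_mu_m(\alpha')$. Summing over $S$ and rearranging proves (ii). ∎

## Appendix E: Proof of Lemma 5.3

**Existence.** Fix $\theta$ and put $h=\sum_mh_m$. For $0<\delta<1/(2M)$, define
$$\Lambda=\Big\{\omega:\sum_m\omega_m=1,\ \omega_m\ge\delta\Big\},\qquad Z(\omega)=\Big\{\big(u_m(\alpha)-y_m/\omega_m\big)_{m\in[M]}:(\alpha,y)\in\Gamma_\omega\Big\}.$$
By Lemma 5.1(i), each $z\in Z(\omega)$ satisfies $\omega\cdot z=0$ and $-h_m\le z_m\le h/\delta$. The sets $\Gamma_\omega$ are uniformly bounded on $\Lambda$. So $Z$ has non-empty convex values and a closed graph.

Kakutani's theorem says that a correspondence with these properties, from a compact convex subset of Euclidean space to itself, has a fixed point. Apply it on $\Lambda\times[-h,h/\delta]^M$ to
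$$(\omega,z)\ \mapsto\ \Big(\arg\max_{\omega'\in\Lambda}\omega'\cdot z\Big)\times Z(\omega).$$
At a fixed point, $\omega'\cdot z\le\omega\cdot z=0$ for all $\omega'\in\Lambda$. Choose $\omega'$ with every coordinate except the $m$-th equal to $\delta$. Then $(1-(M-1)\delta)z_m\le\delta h$, so $z_m\le2\delta h$. We have thus found $\omega^\delta\in\Lambda$ and $(\alpha^\delta,y^\delta)\in\Gamma_{\omega^\delta}$ with
$$y_m^\delta\ge\omega_m^\delta\big(u_m(\alpha^\delta)-2\delta h\big)\qquad\text{for all }m. \tag{13}$$

By Lemma 5.1(i) and (13), $u_m(\alpha^\delta)\le h_m+2\delta h$. Hence $\alpha^\delta$ converges to some $\alpha\in F$ along a sequence $\delta\to0$.

Suppose $(S,\gamma,\alpha')$ blocks $\alpha$. Choose $\varepsilon>0$ so that $g=(1+\varepsilon)^{-1}-\gamma$ is positive and $u_m(\alpha')<g\,u_m(\alpha)$ for all $m\in S$. For small $\delta$ in the sequence, $(1+\varepsilon)\alpha^\delta\ge\alpha$ in every coordinate. So $(1+\varepsilon)(\gamma\alpha^\delta+\alpha')\in F_m$ for $m\in S$. Lemma 5.1(ii) and (13) give
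$$\sum_{m\in S}\omega_m^\delta\Big[u_m(\alpha')-g\big(u_m(\alpha^\delta)-2\delta h\big)\Big]\ge0 .$$
Every weight is positive, and every bracket is negative for small $\delta$. This contradiction shows that $\alpha\in E(\theta)$.

**Closed graph.** For large $n$, the parameters $\theta_n$ and $\theta$ are $r_n$-close with $r_n\to1$. By (2), $r_n^2\alpha_n\in F(\theta)$, so $\alpha\in F(\theta)$.

Suppose $(S,\gamma,\alpha')$ blocks $\alpha$ at $\theta$. Choose $\varepsilon>0$ with $u_m(\alpha')<(1-(1+\varepsilon)\gamma)u_m(\alpha)$ for all $m\in S$, and put $\gamma_n=r_n^2(1+\varepsilon)\gamma$. For large $n$ we have $(1+\varepsilon)\alpha_n\ge\alpha$, so (2) gives
$$\gamma_n\alpha_n+r_n^2\alpha'\in F_m(\theta_n)\qquad(m\in S).$$
By continuity, for large $n$ we also have $\gamma_n<1$ and
$$u_m(r_n^2\alpha';\theta_n)<(1-\gamma_n)\,u_m(\alpha_n;\theta_n)\qquad(m\in S).$$
Thus $\alpha_n$ is blocked at $\theta_n$, a contradiction. ∎
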